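# A Binomial Law for Random Working Set Methods under Bounded Influence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a convex composite problem whose $n$ blocks are tied by $m$ linear equations, and the method that repeatedly re-optimizes $s>m$ blocks drawn uniformly at random. Existing general estimates for the number of passes over the blocks carry a factor $n^m$. We show that $n$ disappears if freezing blocks costs at most $B$ per block and the curvature per block is at most $Q$. For $\varepsilon\le B/12$, the worst-case expected number of passes needed to reach an error of $\varepsilon$ per block is
$$\log\frac B\varepsilon+\frac{1+Q/\varepsilon}{\mathbb P\{\mathrm{Bin}(s-1,\varepsilon/B)\ge m\}},$$
up to factors polynomial in $m$. This determines the exact exponents of $1/\varepsilon$ and reveals a sharp transition, at $s=mB/\varepsilon$, between exponential and polynomial dependence on $m$. The upper bound rests on the Kalai–Eckhoff theorem on intersections of convex sets. It also covers parallel updates and gives primal guarantees for support vector machines with an offset.

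**Keywords:** working set methods, random coordinate descent, linear coupling constraints, predicted decrease, fractional Helly theorem

## 1 Introduction

### 1.1 Context

When $m$ linear equations couple the blocks of a convex problem, a feasible step must in general change $m+1$ blocks. For linear equations with bounds, Beck, Pauwels and Sabach [1] construct a step on $m+1$ of the $n$ variables that secures a fraction $1/n$ of the decrease predicted by the conditional gradient method. Finding these variables requires the whole gradient and a global linear program. Their paper closes by asking what happens if the blocks are selected at random, and whether the approach suits parallel computation.

The standard analysis of random selection is discouraging. It splits a feasible direction into pieces supported on $m+1$ blocks and waits for one of these supports to be drawn. This costs a factor $n^{m+1}$ in the number of iterations [13], against a factor $n$ without coupling. We ask when this loss is real, and what replaces it when it is not.

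### 1.2 Contributions

We assume that no small group of blocks is indispensable: freezing any $k$ blocks forfeits at most $kB$ of the available decrease. This follows from bounded gradients together with a Slater condition or a totally unimodular constraint matrix. We also assume a curvature bound $Q$ per block. The target error is $n\varepsilon$, and a *pass* consists of $n$ block visits. Set
$$\beta(\tau)=\mathbb P\{\mathrm{Bin}(s-1,\tau)\ge m\},\qquad \mathcal A=\log\frac B\varepsilon+\frac{1+Q/\varepsilon}{\beta(\varepsilon/B)}.\tag{1.1}$$

Our main result, Theorem 3.2, concerns exact and local model updates. For $\varepsilon\le B/12$, the supremum of the expected number of passes, over all $n$ and all such problems, lies between $\mathcal A/(72m)$ and $192m^2\mathcal A$. Three conclusions follow from the analysis.

- For a fixed working set size, the worst case is $\Theta(\varepsilon^{-m})$ passes if $Q=0$ and $\Theta(\varepsilon^{-m-1})$ passes if $Q>0$.
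- For a fixed accuracy, take $s\approx cmB/\varepsilon$. The worst case is exponential in $m$ if $c<1$ and polynomial in $m$ if $c>1$.
- If $s\ge 8mB/\varepsilon$, then $O(1+\log(B/\varepsilon)+Q/\varepsilon)$ passes suffice, with a universal constant.

The upper bounds also hold when disjoint working sets are updated simultaneously, provided $Q$ accounts for all the updated blocks. A lower bound of order $1/(m\beta(\varepsilon/B))$ holds for every feasible method whose working sets have size at most $s$ and are chosen without looking at the problem.

### 1.3 Relations with previous works

**Greedy working sets.** The rules of [1, 12, 20] use global information to select a working set. We take the notion of predicted decrease and the two types of update from [1].

**Random working sets.** The closest work is that of Necoara and Patrascu [13], whose estimate for $s=m+1$ has order $n^{m+1}/k$ after $k$ iterations. It needs no influence bound and can be preferable at accuracies $\varepsilon\lesssim B/n$. For one equation with bounds, the linear rate of [19] has a factor $n^2$; see also [15]. Other analyses treat smooth problems without bounds or use additional structure [6, 14, 16]. The methods of [7, 8] give up either feasibility of the iterates or sparsity of the updates. We know of no earlier matching bounds for random working sets that are independent of $n$.

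**Sampling convex constraints.** Our geometric tool is the theorem of Kalai [10] and Eckhoff [5], which yields the sharp fractional Helly theorem. Related sampling estimates appear in low-dimensional linear programming [4] and, with binomial tails, in scenario optimization [2, 3]. Here the sampled sets are sets of Lagrange multipliers, and we must bound the size of a decrease rather than the probability of a violation. We also use Hoeffding's comparison of sampling with and without replacement [9] and a drift integral as in [11].

### 1.4 Organization of the paper

Section 2 presents the method and proves the upper bounds. Section 3 proves the lower bounds. Section 4 treats support vector machines.

### 1.5 Notation

We write $[n]=\{1,\dots,n\}$, and $\mathrm{Bin}(s,\tau)$ is a binomial random variable. Logarithms are natural. A function is quasi-convex if its sublevel sets are convex. Throughout, $1\le m<s\le n$.

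## 2 The random working set method

Consider the model
$$\min\Big\{H(\mathbf y)\equiv F(\mathbf y)+\sum_{i=1}^nG_i(\mathbf y_i)\ :\ \sum_{i=1}^n\mathbf D_i\mathbf y_i=\mathbf b\Big\},\tag{2.1}$$
where $\mathbf y_i\in\mathbb R^{d_i}$ and $\mathbf b\in\mathbb R^m$. Write $\mathbf D=(\mathbf D_1,\dots,\mathbf D_n)$. A point is *feasible* if it satisfies the equations and $\mathbf y_i\in Y_i\equiv\operatorname{dom}G_i$ for all $i$. The method starts at a feasible $\mathbf y^0$ and uses $r\ge1$ working sets per iteration, where $rs\le n$.

**Assumption 1.**

- $F$ is convex and differentiable, each $G_i$ is proper, closed and convex, and the optimal value $H^*$ is finite.
- There are seminorms $\|\mathbf h\|_i^2=\langle\mathbf h,\mathbf L_i\mathbf h\rangle$, with $\mathbf L_i\succeq0$, such that
$$F(\mathbf z)\le F(\mathbf y)+\langle\nabla F(\mathbf y),\mathbf z-\mathbf y\rangle+\tfrac12\sum_i\|\mathbf z_i-\mathbf y_i\|_i^2$$
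for all feasible $\mathbf y,\mathbf z$ that differ in at most $rs$ blocks.
- $\|\mathbf u-\mathbf u'\|_i^2\le Q$ for all $i$ and all $\mathbf u,\mathbf u'\in Y_i$.

In particular, a block with $\mathbf L_i=0$ may be unbounded. At a feasible $\mathbf y$, define the concave functions
$$g_i(\mathbf u)=\langle\nabla_iF(\mathbf y),\mathbf y_i-\mathbf u\rangle+G_i(\mathbf y_i)-G_i(\mathbf u).$$
Following [1], the *predicted decrease* of a feasible $\mathbf z$ is $\Delta(\mathbf y,\mathbf z)=\sum_ig_i(\mathbf z_i)$, and $S(\mathbf y)$ is its supremum over feasible $\mathbf z$. Convexity gives $\Delta(\mathbf y,\mathbf z)\ge H(\mathbf y)-H(\mathbf z)$, so $S\ge H-H^*$.

We let $M$ denote either one of the error measures $H-H^*$ and $S$.

**Assumption 2 (bounded influence).** There is $B>0$ with the following property. For every feasible $\mathbf y$ with $H(\mathbf y)\le H(\mathbf y^0)$ and every $I\subseteq[n]$, some feasible $\mathbf z^I$ satisfies
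$$\mathbf z_i^I=\mathbf y_i\quad(i\in I),\qquad \Delta(\mathbf y,\mathbf z^I)\ge M(\mathbf y)-B|I|.\tag{2.2}$$

The choice $I=[n]$ shows that $M(\mathbf y)\le nB$. The next two examples verify the assumption for $M=S$, and hence also for $M=H-H^*$. In both, $\mathbf p$ is a feasible point attaining $S(\mathbf y)$.

**Example 2.1 (linear equations with bounds).** Let each $G_i$ be the indicator of an interval of length at most one, and let $\|\nabla F\|_\infty\le\Gamma$ on the initial level set. A *circuit* is a nonzero vector of $\ker\mathbf D$ with minimal support. It has at most $m+1$ nonzero entries. Suppose that, in each circuit, the ratios of their absolute values are at most $\kappa$. For totally unimodular $\mathbf D$ we have $\kappa=1$. Then one can take
$$B=(m+1)\kappa\Gamma.$$

Indeed, $\mathbf p-\mathbf y$ is a sum of circuits whose nonzero entries have the same signs as the corresponding entries of $\mathbf p-\mathbf y$ [17]. Deleting the circuits that meet $I$ gives a feasible $\mathbf z^I$. A circuit $\mathbf c$ through $i$ satisfies $\|\mathbf c\|_1\le(m+1)\kappa|c_i|$, and the numbers $|c_i|$ sum to at most one over the decomposition. The deletion therefore loses at most $B|I|$.

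**Example 2.2 (a Slater condition).** Let the sets $Y_i$ be compact. Suppose that $\|\mathbf D_i(\mathbf u-\mathbf u')\|\le1$ and $|g_i(\mathbf u)-g_i(\mathbf u')|\le\Gamma$ for all $\mathbf u,\mathbf u'\in Y_i$ and all $\mathbf y$ in the initial level set. If $\sum_i\mathbf D_iY_i$ contains the ball of radius $\rho n$ centered at $\mathbf b$, then one can take
$$B=(1+1/\rho)\Gamma.$$

To see this, put $\theta=|I|/(\rho n)$. If $\theta=0$ use $\mathbf p$. If $\theta\ge1$ use $\mathbf y$, noting that $S(\mathbf y)\le n\Gamma$. Otherwise, let $\mathbf p'$ be $\mathbf p$ with its blocks in $I$ reset to those of $\mathbf y$. The residual $\mathbf e=\mathbf D\mathbf p'-\mathbf b$ has norm at most $|I|$.

By comparing support functions, the set $\{\mathbf D\mathbf x-\mathbf b:\mathbf x\in\prod_iY_i,\ \mathbf x_I=\mathbf y_I\}$ contains the ball of radius $\rho n-|I|$ about the origin. Hence some such $\mathbf x$ has residual $-(1-\theta)\mathbf e/\theta$. The point $(1-\theta)\mathbf p'+\theta\mathbf x$ is feasible, and its predicted decrease is at least $S(\mathbf y)-\Gamma|I|-\theta n\Gamma$.

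### 2.1 The method

For $W\subseteq[n]$, let
$$P_W(\mathbf y)=\max\Big\{\sum_{i\in W}\Big[g_i(\mathbf x_i)-\tfrac12\|\mathbf x_i-\mathbf y_i\|_i^2\Big]:\ \sum_{i\in W}\mathbf D_i(\mathbf x_i-\mathbf y_i)=\mathbf 0\Big\}.\tag{2.3}$$
We assume that the subproblems used by the method have solutions. This holds for compact domains and for all the instances below.

> **Random working set method**
>
> **Initialization.** A feasible $\mathbf y^0$.
>
> **General step.** For $k=0,1,\dots$:
>
> (i) Draw disjoint sets $W_1,\dots,W_r\subseteq[n]$ of size $s$, uniformly and independently of the past.
>
> (ii) Keep all other blocks fixed and perform one of the following.
> - *Local model update:* on each $W_j$, take a solution of (2.3) at $\mathbf y^k$.
> - *Exact update* (when $r=1$): minimize $H$ over the blocks in $W_1$, subject to feasibility.

The $r$ local subproblems can be solved independently. By Assumption 1, both updates give a feasible point with
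$$H(\mathbf y^{k+1})\le H(\mathbf y^k)-\sum_{j=1}^rP_{W_j}(\mathbf y^k)\le H(\mathbf y^k).\tag{2.4}$$

We study the number of passes spent above the target error,
$$T_\varepsilon=\frac{rs}{n}\,\#\{k\ge0:M(\mathbf y^k)>n\varepsilon\}.$$
For $M=H-H^*$, monotonicity makes this the number of passes needed to reach the target.

### 2.2 A sampling inequality

We use the following published result.

**Theorem 2.3 (Kalai [10], Eckhoff [5]).** *Consider an indexed family of $N$ convex sets in $\mathbb R^m$ and an integer $0\le\nu\le N$. If no $m+\nu+1$ members have a common point, then the number of subfamilies of size $s$ with a common point is at most*
$$\sum_{j=0}^m\binom{N-\nu}{j}\binom{\nu}{s-j}.$$

Taking sublevel sets at random heights turns this count into an inequality for functions.

**Lemma 2.4.** *Let $q_1,\dots,q_n:\mathbb R^m\to[0,1]$ be quasi-convex, with $\frac1n\sum_iq_i(\boldsymbol\lambda)\ge\tau>0$ for every $\boldsymbol\lambda$. If $i_1,\dots,i_s$ are independent and uniform on $[n]$, then*
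$$\mathbb E\sup_{\boldsymbol\lambda}\prod_{l=1}^s\big(1-q_{i_l}(\boldsymbol\lambda)\big)\le\mathbb P\{\mathrm{Bin}(s,\tau)\le m\}.$$

*Proof.* Fix a large integer $K$ and consider the $N=nK$ convex sets
$$A_{i,j}=\{\boldsymbol\lambda:q_i(\boldsymbol\lambda)\le j/K\},\qquad i\in[n],\quad 0\le j<K.$$
For each $i$, a point $\boldsymbol\lambda$ lies outside exactly $\lceil Kq_i(\boldsymbol\lambda)\rceil$ of them. Thus no point belongs to more than $\nu=N-\lceil\tau N\rceil$ sets.

Draw $j_1,\dots,j_s$ independently and uniformly from $\{0,\dots,K-1\}$. Let $\pi_K$ be the probability that the sets $A_{i_l,j_l}$ have a common point. The pairs $(i_l,j_l)$ are distinct with probability at least $1-s^2/N$, in which case they form a uniformly random subfamily. Theorem 2.3 gives
$$\pi_K\le\frac{s^2}{N}+\binom Ns^{-1}\sum_{j=0}^m\binom{N-\nu}{j}\binom{\nu}{s-j}.$$
The right-hand side tends to $\mathbb P\{\mathrm{Bin}(s,\tau)\le m\}$ as $K\to\infty$.

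On the other hand, given $i_1,\dots,i_s$, any fixed $\boldsymbol\lambda$ lies in all the drawn sets with probability at least $\prod_l(1-q_{i_l}(\boldsymbol\lambda))-s/K$. Take the supremum over $\boldsymbol\lambda$, then the expectation, and let $K\to\infty$. □

**Theorem 2.5.** *Let $\psi_1,\dots,\psi_n:\mathbb R^m\to[0,\infty)$ be convex, with*
$$\frac1n\sum_i\min\{\psi_i(\boldsymbol\lambda),1\}\ge\tau>0\quad\text{for every }\boldsymbol\lambda.$$
*Let $W$ be a uniformly random subset of size $s$, and let $V=\inf_{\boldsymbol\lambda}\sum_{i\in W}\psi_i(\boldsymbol\lambda)$. Then:*

*(a) $\mathbb EV\ge\mathbb P\{\mathrm{Bin}(s,\tau)>m\}$.*

*(b) If $s\tau\ge4m$, then $\mathbb EV\ge s\tau/16$.*

*(c) $\mathbb EV\ge s\tau\beta(\tau)/(16m)$.*

*Proof.* Draw $i_1,\dots,i_s$ independently and put $V'=\inf_{\boldsymbol\lambda}\sum_l\psi_{i_l}(\boldsymbol\lambda)$. Extend the set of drawn indices uniformly at random to a set $W$ of size $s$. Then $W$ is uniform. By symmetry, given $W$, each of its elements is drawn once in expectation. Hence $\mathbb E[V'\mid W]\le V$, and it suffices to prove (a) and (b) for $V'$.

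For (a), apply Lemma 2.4 to $q_i=\min\{\psi_i,1\}$ and use $\prod_l(1-q_{i_l})\ge1-\sum_l\psi_{i_l}$.

For (b), apply it to $q_i=1-e^{-\psi_i}\ge\frac12\min\{\psi_i,1\}$. The inequalities of Jensen and Chernoff give
$$e^{-\mathbb EV'}\le\mathbb Ee^{-V'}\le\mathbb P\{\mathrm{Bin}(s,\tau/2)\le s\tau/4\}\le e^{-s\tau/16}.$$

Part (c) follows from (b) when $s\tau\ge4m$. Otherwise, let $Z\sim\mathrm{Bin}(s-1,\tau)$. Conditioning on the position of the $m$th success shows that $\mathbb E[Z\mid Z\ge m]\le m+s\tau$. By Jensen's inequality,
$$\mathbb P\{\mathrm{Bin}(s,\tau)>m\}=s\tau\,\mathbb E\frac{\mathbf 1_{\{Z\ge m\}}}{Z+1}\ge\frac{s\tau\beta(\tau)}{m+1+s\tau}\ge\frac{s\tau\beta(\tau)}{6m},$$
and (a) applies. □

### 2.3 Rate of convergence analysis

The function $\beta$ is nondecreasing. We need two further properties.

**Lemma 2.6.** *For $0<\tau\le x\le1$,*
$$\beta(\tau)\ge(\tau/x)^m\beta(x),\qquad \frac1{\beta(x)}\le1+\frac{2\tau}{x\beta(\tau)}.$$

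*Proof.* For the first inequality, run $s-1$ trials with success probability $x$ and retain each success with probability $\tau/x$. If there are at least $m$ successes, the first $m$ are all retained with probability $(\tau/x)^m$.

For the second, put $k=\lfloor x/\tau\rfloor\ge x/(2\tau)$ and superpose $k$ independent sequences of trials with parameter $\tau$. The superposition has parameter at most $x$. Therefore
$$1-\beta(x)\le(1-\beta(\tau))^k\le\frac1{1+k\beta(\tau)},$$
which gives $1/\beta(x)\le1+1/(k\beta(\tau))$. □

The next lemma shows that bounded influence supplies the hypothesis of Theorem 2.5.

**Lemma 2.7.** *Suppose Assumptions 1 and 2 hold. Let $\mathbf y$ be feasible with $H(\mathbf y)\le H(\mathbf y^0)$, and let $0<\sigma\le M(\mathbf y)/n$. For a uniformly random $W$ of size $s$,*
$$\mathbb EP_W(\mathbf y)\ge s\,\varphi(\sigma),\qquad \varphi(\sigma)=\frac{\sigma^2\beta(\sigma/B)}{64m(\sigma+mQ)}.\tag{2.5}$$
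*If $s\sigma\ge8mB$, the inequality also holds with $\varphi$ replaced by $\tilde\varphi(\sigma)=\sigma^2/(32(\sigma+Q))$.*

*Proof.* Fix $\theta\in(0,1]$ and the finitely many points $\mathbf z^I$ of (2.2). Define
$$\psi_i(\boldsymbol\lambda)=\max_{I\subseteq[n]}\Big\{g_i(\mathbf z_i^I)-\frac\theta2\|\mathbf z_i^I-\mathbf y_i\|_i^2-\langle\boldsymbol\lambda,\mathbf D_i(\mathbf z_i^I-\mathbf y_i)\rangle\Big\}.$$
These functions are convex. They are nonnegative because $I=[n]$ contributes zero.

Given $\boldsymbol\lambda$, choose $I=\{i:\psi_i(\boldsymbol\lambda)>B\}$. Since $\mathbf z^I$ is feasible and agrees with $\mathbf y$ on $I$,
$$\sum_i\min\{\psi_i(\boldsymbol\lambda),B\}\ge B|I|+\Delta(\mathbf y,\mathbf z^I)-\frac{n\theta Q}2\ge n\Big(\sigma-\frac{\theta Q}2\Big).\tag{2.6}$$

Let $V_W=\inf_{\boldsymbol\lambda}\sum_{i\in W}\psi_i(\boldsymbol\lambda)$. Linear programming duality and concavity provide points $\mathbf u_i\in\operatorname{conv}\{\mathbf z_i^I:I\subseteq[n]\}$ such that
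$$\sum_{i\in W}\mathbf D_i(\mathbf u_i-\mathbf y_i)=\mathbf 0,\qquad \sum_{i\in W}\Big[g_i(\mathbf u_i)-\frac\theta2\|\mathbf u_i-\mathbf y_i\|_i^2\Big]\ge V_W.$$
Use $\mathbf x_i=\mathbf y_i+\theta(\mathbf u_i-\mathbf y_i)$ in (2.3). Since $g_i(\mathbf x_i)\ge\theta g_i(\mathbf u_i)$, we obtain $P_W(\mathbf y)\ge\theta V_W$.

Take $\theta=\sigma/(\sigma+mQ)$. By (2.6), Theorem 2.5 applies to the functions $\psi_i/B$ with $\tau=(1-\frac1{2m})\sigma/B$. Part (c) and Lemma 2.6 yield
$$\mathbb EP_W(\mathbf y)\ge\frac{\theta Bs\tau\beta(\tau)}{16m}\ge\Big(1-\frac1{2m}\Big)^{m+1}\frac{\theta s\sigma\beta(\sigma/B)}{16m}.$$
The first factor on the right is at least $1/4$, which proves (2.5).

If $s\sigma\ge8mB$, take instead $\theta=\sigma/(\sigma+Q)$ and $\tau=\sigma/(2B)$, and use part (b). □

**Theorem 2.8 (upper bound).** *Suppose Assumptions 1 and 2 hold and $0<\varepsilon\le B$. Then*
$$\mathbb ET_\varepsilon\le64m\Big[\log\frac B\varepsilon+\frac{3+2mQ/\varepsilon}{\beta(\varepsilon/B)}\Big].\tag{2.7}$$
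*If $s\ge8mB/\varepsilon$, then also*
$$\mathbb ET_\varepsilon\le32\Big[1+\log\frac B\varepsilon+\frac{2Q}\varepsilon\Big].\tag{2.8}$$

*Proof.* The numbers $h_k=(H(\mathbf y^k)-H^*)/n$ are nonincreasing and lie in $[0,B]$. Define
$$\Psi(h)=\int_0^h\frac{d\sigma}{\varphi(\max\{\sigma,\varepsilon\})}.$$
Since $\varphi$ is nondecreasing,
$$\Psi(h_k)-\Psi(h_{k+1})\ge\frac{h_k-h_{k+1}}{\varphi(\max\{h_k,\varepsilon\})}\ge0.$$

Whenever $M(\mathbf y^k)>n\varepsilon$, Lemma 2.7 applies with $\sigma=\max\{h_k,\varepsilon\}$. By (2.4), the conditional expected decrease of $\Psi$ is then at least $rs/n$. Summing over $k$ gives
$$\mathbb ET_\varepsilon\le\Psi(B)=\frac\varepsilon{\varphi(\varepsilon)}+\int_\varepsilon^B\frac{d\sigma}{\varphi(\sigma)}.$$

Write $\beta_\varepsilon=\beta(\varepsilon/B)$. The first term equals $64m(1+mQ/\varepsilon)/\beta_\varepsilon$. By Lemma 2.6, the integral is at most
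$$64m\int_\varepsilon^B\Big(\frac1\sigma+\frac{2\varepsilon+mQ}{\sigma^2\beta_\varepsilon}\Big)d\sigma\le64m\Big(\log\frac B\varepsilon+\frac{2+mQ/\varepsilon}{\beta_\varepsilon}\Big).$$
This proves (2.7). The same argument with $\tilde\varphi$ proves (2.8). □

**Remark 2.9 (Parallel updates).** If $rs=n$, an iteration partitions the blocks at random, and each group solves (2.3) while preserving its own contribution to the constraints. The groups need their partial gradients, but exchange no multipliers. Theorem 2.8 then bounds the number of parallel rounds. In this case $Q$ must account for simultaneous changes of all the blocks.

## 3 Tightness of the analysis

In this section $r=1$, $M=H-H^*$ and $\beta_\varepsilon=\beta(\varepsilon/B)$.

### 3.1 A worst-case instance

Equality in Theorem 2.3 is attained by hyperplanes in general position together with copies of the whole space. Our instance imitates this configuration: a free variable confines the multiplier to a hyperplane.

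**Lemma 3.1.** *Fix $1\le m<s$, $B>0$, $Q\ge0$ and $0<\varepsilon\le B/12$. For every sufficiently large $n$, there is a problem with $n$ scalar blocks that satisfies Assumptions 1 and 2 and has the following properties.*

*(a) With either update, the random working set method satisfies*
$$\mathbb ET_\varepsilon\ge\frac{1+Q/\varepsilon}{36m\beta_\varepsilon}.$$

*(b) Label the blocks uniformly at random. Take any sequence of working sets of size at most $s$ that is independent of this labeling and has total size at most $n/(12m\beta_\varepsilon)$. With probability at least $1/2$, no sequence of feasible updates on these sets reaches error $n\varepsilon$.*

*Proof.* **The instance.** Put $\alpha=(1+1/m)\varepsilon/B\le1/6$. Let $N_2$ be the least integer with $N_2\ge\alpha n+m$ for which $N_1=n-N_2$ is even. Set $\eta=\alpha Bn/N_1$. For large $n$ we have $n/N_1\le5/4$, and hence
$$\eta\le5\varepsilon/2<B/4.$$

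The variables are $\mathbf x\in[0,1]^{N_1}$ and $\mathbf v\in\mathbb R^{N_2}$, all initially zero. Group the coordinates of $\mathbf x$ into pairs $\{i,i'\}$. Let $\chi$ be the even convex function with $\chi(0)=0$ whose derivative at $u$ is the projection of $Qu/2$ onto $[-B/2,B/2]$. Let $\mathbf d_j=(1,j,\dots,j^{m-1})$ for $0\le j\le N_2$. Any $m$ of these vectors are linearly independent. The problem is
$$\min\ -\eta\sum_ix_i+\sum_{\{i,i'\}}\chi(x_i-x_{i'})\qquad\text{s.t.}\qquad \mathbf d_0\sum_ix_i+\sum_{j=1}^{N_2}\mathbf d_jv_j=\mathbf 0.$$
Assumption 1 holds with $\mathbf L_i=Q$ on the bounded variables and $\mathbf L_i=0$ on the free ones. The optimal value is $-\eta N_1$, so the initial error is $\alpha Bn$.

**Bounded influence.** Suppose fewer than $m$ free variables lie outside $I$. Then $|I|\ge\alpha n$, and $\mathbf z^I=\mathbf y$ satisfies (2.2).

Otherwise, set $x_i=x_{i'}=1$ on every pair disjoint from $I$, leave the other pairs unchanged, and restore feasibility using $m$ free variables outside $I$. Each unchanged pair contributes at most $2\eta+B/2\le B$ to the error. Thus $H(\mathbf z^I)\le H^*+B|I|$, which implies (2.2).

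**A measure of progress.** Let $X=\sum_ix_i$. The error is at least $\eta(N_1-X)$, so reaching the target requires
$$X\ge N_1-\frac{n\varepsilon}\eta=\frac{N_1}{m+1}.\tag{3.1}$$
Call a working set *open* if it contains at least $m$ free variables. By linear independence, an update on a set that is not open leaves $X$ unchanged. In an open set, the equations place no restriction on the bounded variables.

Let $\pi_n$ be the probability that a uniformly random set of size $s$ is open, given that it contains a specified bounded variable. As $n\to\infty$, Lemma 2.6 gives
$$\pi_n\longrightarrow\beta(\alpha)\le(1+1/m)^m\beta_\varepsilon<3\beta_\varepsilon.\tag{3.2}$$

**Proof of (b).** At all times, $X$ is at most the number of appearances of bounded variables in open sets. For large $n$, the expectation of this number over the whole sequence is at most
$$\frac n{12m\beta_\varepsilon}\cdot\frac{N_1}n\cdot3\beta_\varepsilon\le\frac{N_1}{2(m+1)}.$$
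The claim follows from (3.1) and Markov's inequality.

**Proof of (a).** From any feasible point, the expected increase of $X$ in one iteration is at most $N_1(s/n)\pi_n$.

When $Q>0$ there is a second bound. Suppose that $W$ is open, $i\in W$ and $i'\notin W$. The exact and local model updates replace $x_i$ by
$$\min\Big\{1,\ x_{i'}+\frac{2\eta}Q\Big\}\qquad\text{and}\qquad\min\Big\{1,\ x_i+\frac{\eta-\chi'(x_i-x_{i'})}Q\Big\},$$
respectively. The bound $x_i\ge0$ is inactive in the second formula because $\chi'(x_i-x_{i'})\le Qx_i/2$. In either case, the increase of $x_i$ is at most $2\eta/Q$ plus an odd function of $x_i-x_{i'}$.

The event just considered has the same probability for every $i$, at most $(s/n)\pi_n$. The odd terms therefore cancel in expectation within each pair. Both members of a given pair are drawn with probability at most $(s/n)^2$. So the expected increase of $X$ is at most
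$$N_1\frac sn\Big(\frac{2\eta}Q\pi_n+\frac sn\Big).$$

Combining the two bounds with (3.2), for large $n$ the conditional expected increase is at most
$$3N_1\frac sn\,\beta_\varepsilon\min\{1,5\varepsilon/Q\},$$
where the minimum is one if $Q=0$. Optional stopping and (3.1) now give
$$\mathbb ET_\varepsilon\ge\frac{\max\{1,Q/(5\varepsilon)\}}{3(m+1)\beta_\varepsilon}\ge\frac{1+Q/\varepsilon}{36m\beta_\varepsilon}.\qquad\square$$

### 3.2 The worst-case number of passes

Fix either update. Let $\mathcal T$ be the supremum of $\mathbb ET_\varepsilon$ over all $n\ge s$ and all problems and starting points satisfying Assumptions 1 and 2 with the given $m,s,B,Q$.

**Theorem 3.2 (binomial law).** *For $1\le m<s$, $Q\ge0$ and $0<\varepsilon\le B/12$,*
$$\frac1{72m}\,\mathcal A\ \le\ \mathcal T\ \le\ 192m^2\,\mathcal A,\qquad \mathcal A=\log\frac B\varepsilon+\frac{1+Q/\varepsilon}{\mathbb P\{\mathrm{Bin}(s-1,\varepsilon/B)\ge m\}}.$$

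*Proof.* The upper bound follows from (2.7). By Lemma 3.1(a), it remains to show that $\mathcal T\ge\frac12\log(B/\varepsilon)$.

Minimize $-B\sum_iy_i$ over $[0,1]^n$, with $\mathbf D=0$, $\mathbf y^0=\mathbf 0$ and $n\ge2sB/\varepsilon$. Let $U_k$ count the variables not yet drawn, so that the error is at least $BU_k$. As long as $U_k>n\varepsilon/B\ge2s$,
$$\log(U_k/U_{k+1})\le2(U_k-U_{k+1})/U_k,$$
and the right-hand side has conditional expectation $2s/n$. Since $\log U_k$ must fall by $\log(B/\varepsilon)$, optional stopping proves the claim. □

**Corollary 3.3.**

*(a) Fix $m,s,B,Q$ and let $\varepsilon\to0$. Then $\mathcal T=\Theta(\varepsilon^{-m})$ if $Q=0$, and $\mathcal T=\Theta(\varepsilon^{-m-1})$ if $Q>0$.*

*(b) Fix $B$, $Q$, $\varepsilon\le B/12$ and $c>\varepsilon/B$. Put $s=\lceil cmB/\varepsilon\rceil$ and let $m\to\infty$. Then $\mathcal T=O(m^2)$ if $c>1$, and $\mathcal T\ge e^{\Omega(m)}$ if $c<1$.*

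*Proof.* Part (a) follows from $\tau^m\le\beta(\tau)\le\binom{s-1}m\tau^m$. In (b), the binomial variable has mean $cm+O(1)$. Chernoff's bounds give $\beta_\varepsilon\to1$ if $c>1$, and $\beta_\varepsilon\le e^{-\Omega(m)}$ if $c<1$. □

**Remark 3.4 (The role of bounded influence).** Assumption 2 cannot simply be dropped. Take the instance of Lemma 3.1 with $Q=0$ and only $m$ free variables. Then $\pi_n\le(s/n)^m$, and halving the error takes at least $\frac12(n/s)^m$ passes in expectation.

### 3.3 An instance with unit bounds

Lemma 3.1 uses free variables to match the binomial tail. The exponent $m$ already occurs for a simple bounded problem that does not depend on $\varepsilon$.

Split $[n]$ into $m+1$ classes of equal size and consider
$$\min\Big\{-\sum_iy_i:\ \mathbf y\in[0,1]^n,\ \text{the }m+1\text{ class sums are equal}\Big\}.\tag{3.3}$$
This is a circulation problem on a directed cycle with parallel arcs. Hence Example 2.1 applies with $B=m+1$, and we take $Q=0$.

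**Proposition 3.5.** *Apply exact updates to (3.3) from $\mathbf y^0=\mathbf 0$, choosing a vertex solution of each subproblem. If $\varepsilon\le1/2$ and $n\ge2s/\varepsilon$, then*
$$\mathbb ET_\varepsilon\ge\frac14\Big(\frac{m+1}{2s\varepsilon}\Big)^m.$$

*Proof.* By total unimodularity, all iterates are integral. Every class has the same number $U$ of zeros, and the error is $(m+1)U$.

An update decreases $U$ by at most the smallest number of zeros drawn from any one class. This minimum is at most the product of the $m+1$ counts, whose expectation is at most $(sU/n)^{m+1}$. Once the error is at most $2n\varepsilon$, its expected decrease per iteration is therefore at most $2s\varepsilon\,(2s\varepsilon/(m+1))^m$.

The error starts at $n$ and changes by at most $s$ per iteration. When it is first at most $2n\varepsilon$, it is still at least $3n\varepsilon/2$. Optional stopping, applied to the remaining decrease of at least $n\varepsilon/2$, proves the claim. □

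## 4 Application to binary classification with offset

Given features $\mathbf a_i$ with $\|\mathbf a_i\|\le1$, labels $t_i\in\{-1,1\}$ and $C>0$, the support vector machine minimizes
$$\mathcal P(\mathbf w,b)=\frac12\|\mathbf w\|^2+\frac Cn\sum_{i=1}^n\max\{0,1-t_i(\langle\mathbf w,\mathbf a_i\rangle-b)\}.$$
Its dual objective is $-(C/n)H(\mathbf y)$, where
$$H(\mathbf y)=\frac C{2n}\Big\|\sum_it_iy_i\mathbf a_i\Big\|^2-\sum_iy_i,\qquad \mathbf y\in[0,1]^n,\quad\sum_it_iy_i=0.$$
Put $\mathbf w(\mathbf y)=(C/n)\sum_it_iy_i\mathbf a_i$. Dualizing the equation in the definition of $S$ gives
$$\min_b\mathcal P(\mathbf w(\mathbf y),b)+\frac CnH(\mathbf y)=\frac CnS(\mathbf y),\tag{4.1}$$
which is the duality gap identity of [1, Theorem 3.8].

**Corollary 4.1.** *Start from $\mathbf y^0=\mathbf 0$ with $r=1$. Let $0<\varepsilon\le1$ and $B=2(1+\sqrt{2C})$.*

*(a) For $s=2$, the expected number of iterates whose duality gap (4.1) exceeds $C\varepsilon$ is*
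$$O\Big(\frac{1+\sqrt C}\varepsilon\Big(n+\frac C\varepsilon\Big)\Big).$$

*(b) For $s=\lceil8B/\varepsilon\rceil$ and $n\ge s\max\{1,C/\varepsilon\}$, the expected number of passes spent at such iterates is at most $32(3+\log(B/\varepsilon))$.*

*Proof.* On the level set $H\le0$ we have $\|\mathbf w(\mathbf y)\|^2\le2C$. Thus
$$|\partial_iH(\mathbf y)|=|t_i\langle\mathbf w(\mathbf y),\mathbf a_i\rangle-1|\le1+\sqrt{2C}.$$
Example 2.1, with $m=\kappa=1$, gives Assumption 2 for $M=S$. By the Cauchy–Schwarz inequality, Assumption 1 holds with $\mathbf L_i=Q=Cs/n$. For (a), use (2.7) with $\beta(\tau)=\tau$. For (b), use (2.8) with $Q\le\varepsilon$. □

The corollary counts all inaccurate iterates, so the gap need not be monitored. If the run is $1/\delta$ times longer than the bound, a uniformly chosen iterate is accurate with probability at least $1-\delta$.

For $m=1$, problem (3.3) is the dual above with balanced labels and zero features. Hence, for fixed $C$, $\varepsilon\le1/2$ and even $n\ge4/\varepsilon$, the order $n/\varepsilon$ in (a) is attained when ties are broken at vertices. Without an offset, random dual coordinate ascent needs only logarithmically many passes on large datasets [18]. Part (b) recovers this behavior with working sets whose size does not depend on $n$.

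## 5 Conclusion

Under bounded influence and curvature, the worst-case cost of selecting working sets at random is governed by a single binomial tail, independently of the number of blocks. We close with the limits of this result.

- The upper and lower bounds in Theorem 3.2 differ by a factor of order $m^3$. We have not determined the exact polynomial factor.
- The factor $Q/\varepsilon$ in the lower bound is proved for exact and local model updates. Whether momentum reduces it remains open.
- The lower bounds concern selection that ignores the problem data. They do not apply to rules that find useful blocks and retain them.
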